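Claude

*Autonomous unpublished manuscript*

Article

# A Short Convergence Proof for Coupled Decompositions in Cluster-Tree WSNs

**Abstract:** In this paper, we give a short, self-contained proof of the theorem of Morell *et al.* that the Coupled-Decompositions Method (CDM) converges to the optimal rate allocation in a cluster tree. We keep their assumptions: the utilities are strictly concave, increasing and differentiable, and the problem is strictly feasible. The key fact is that a channel can push its price up only if that price has never fallen, so the active constraints need not be found first. The published iteration is undefined when a congested channel has no eligible sensor. We add a default for this case and prove convergence on every instance, which covers every well-defined run of the published method. The active constraints are always determined in the limit. They are determined in finitely many iterations if their limiting multipliers are positive, and an example shows that this can fail otherwise.

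**Keywords:** wireless sensor networks; network utility maximization; coupled decompositions; global convergence; active constraints

## 1. Introduction

In a cluster-tree Wireless Sensor Network (WSN), the data of a sensor reach the sink through a chain of shared channels. Dividing the capacity of these channels fairly is a Network Utility Maximization (NUM) problem. Since messages cost energy, it should be solved inside the network and in few iterations.

For this purpose, Morell, Vicario, Vilajosana, Vilajosana and Seco-Granados [1] designed a tree version of the Coupled-Decompositions Method (CDM), which uses no step size. Their main result [1] (Theorem 1) is that the CDM finds the constraints that are active at the optimum and converges to the optimal solution. Their proof first assumes the active set to be known and then studies how constraints enter and leave it.

Here we reverse this order. We show that (i) the prices converge, (ii) their limit is optimal and (iii) the active set can then be read off. The only optimization result that we import is the Karush-Kuhn-Tucker (KKT) description of a projection onto a polyhedron.

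Two points in the statement of [1] have to be made precise, whatever proof is used. First, the published selection rule may have nothing to select. We supply a default that acts only in this event. Second, a constraint that is active with zero multiplier may become tight only in the limit.

Section 2 describes the problem and the method and contains the proof. Section 3 gives an example for each of the two points above, and Section 4 concludes.

## 2. Analysis of the Distributed Rate Allocation Algorithm

### 2.1. Problem Formulation

Let us consider a tree with a sink, $N$ sensors and $L$ channels. Channel $l$ joins a parent node to its nonempty set of children $\mathcal I_l$, so the sets $\mathcal I_l$ partition the sensors. We write $\pi(l)$ for the next channel towards the sink, with $\pi(l)=0$ for the channel of the sink itself. The word *below* always means strictly below. The set $\mathcal S_l$ of sensors whose flow crosses $l$ is the union of $\mathcal I_l$ and the sets $\mathcal I_h$ with $h$ below $l$.

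With the notation $\mathbf r(\mathcal S)=\sum_{j\in\mathcal S}r_j$, the problem is

$$
\begin{aligned}
\max_{\mathbf r}\quad&\sum_{j=1}^N U_j(r_j)\\
\text{s.t.}\quad& m_j\le r_j\le M_j,\quad j=1,\dots,N\\
&\mathbf r(\mathcal S_l)\le c_l,\quad l=1,\dots,L
\end{aligned}\tag{1}
$$

We also write $[\mathbf A\mathbf r]_l=\mathbf r(\mathcal S_l)$. As in [1], we assume throughout that $m_j<M_j$, that $U_j$ is strictly concave, increasing and differentiable on $[m_j,M_j]$, and that there is a strictly feasible point. The last assumption means that $\mathbf m(\mathcal S_l)<c_l$ for all $l$. By compactness and strict concavity, Problem (1) has a unique solution.

### 2.2. Existing Work

Price-based methods for NUM go back to Kelly *et al.* [2], and centralized algorithms for nested constraints can be found in [3]. The CDM was introduced in [4,5], extended to a whole tree in [1] and developed further in [6]. The proof in [1] is the only one we know for the tree iteration, and it is the one we compare with. For [4–6] we rely on the account in [1] and on published abstracts.

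Besides the method itself, we take three ideas from [1]: demand decreases with price, the projection moves all sensors of a group by the same amount, and choosing the closest offer makes the update cautious. What we need of them is proved below. The distinction between active constraints with positive and with zero multiplier is classical; see, for instance, [7].

### 2.3. Review of the Coupled-Decompositions Method

The method starts from $\boldsymbol\mu^0=\mathbf 0$ and updates the multipliers $\mu_l^k\ge0$ in four steps. We work with the *prices*

$$p_0^k=0,\qquad p_l^k=p_{\pi(l)}^k+\mu_l^k .$$

For $j\in\mathcal I_l$, the price $p_l^k$ is the variable $\lambda_j^k=[\mathbf A^T\boldsymbol\mu^k]_j$ of [1].

#### 2.3.1. Dual Subproblems

Sensor $j\in\mathcal I_l$ requests $y_j^k=D_j(p_l^k)$, where $D_j(p)$ maximizes $U_j(r)-pr$ over $[m_j,M_j]$ (see note [8]). The function $D_j$ equals $M_j$ for $p\le U_j'(M_j)$, equals $m_j$ for $p\ge U_j'(m_j)$, and inverts $U_j'$ in between. Hence it is continuous and nonincreasing, and

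$$\operatorname{sign}\big(D_j(p)-x\big)=\operatorname{sign}\big(U_j'(x)-p\big)\qquad\text{for } m_j<x<M_j. \tag{2}$$

#### 2.3.2. Primal Projection

The allocation $\hat{\mathbf y}^k$ is the Euclidean projection of $\mathbf y^k$ onto

$$\mathcal F^k=\{\mathbf z\in\mathbb R^N:\ \mathbf z(\mathcal S_l)\le c_l\text{ for all }l,\text{ with equality if }\mu_l^k>0\}. \tag{3}$$

Channel $l$ is *congested* at iteration $k$ if $\hat{\mathbf y}^k(\mathcal S_l)=c_l$.

Because the constraints are linear, the KKT conditions hold [9] (Section 3.4). They state that $\mathbf y^k-\hat{\mathbf y}^k=\mathbf A^T\boldsymbol\gamma$, where $\gamma_l\ge0$ for each inequality constraint and $\gamma_l=0$ for each slack one. Define the *shifts* by $t_0^k=0$ and $t_l^k=t_{\pi(l)}^k+\gamma_l$. Then

$$\hat y_j^k=y_j^k-t_l^k\quad\text{for }j\in\mathcal I_l,\qquad\qquad t_l^k\ge t_{\pi(l)}^k\quad\text{if }\mu_l^k=0. \tag{4}$$

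#### 2.3.3. Primal Subproblems

Sensor $j$ is *eligible* if $m_j<\hat y_j^k<M_j$. The multiplier of its primal subproblem is then $U_j'(\hat y_j^k)$, which we call its *offer*. The method ignores the other sensors.

#### 2.3.4. Dual Projection

The *group* $\mathcal A_l^k$ consists of the sensors in $\mathcal S_l$ whose flow crosses no congested channel below $l$. Each channel makes a *bid* $q_l^k$. An uncongested channel bids $0$. A congested channel bids the offer from $\mathcal A_l^k$ that is closest to $p_l^k$.

If the group of a congested channel has no eligible sensor, [1] gives no rule. We fix any $\Lambda>\max_jU_j'(m_j)$ and use, in this case only, the default

$$q_l^k=\begin{cases}\Lambda,&t_l^k>0\\ p_l^k,&t_l^k=0\\ 0,&t_l^k<0.\end{cases} \tag{5}$$

We call the first case the *upper default*. Finally, the prices are updated from the sink downwards:

$$p_l^{k+1}=\max\{p_{\pi(l)}^{k+1},\,q_l^k\},\qquad \mu_l^{k+1}=p_l^{k+1}-p_{\pi(l)}^{k+1}. \tag{6}$$

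This is the second phase of [1] (Section 2.4.4), written in terms of prices.

All bids and prices lie in $[0,\Lambda]$. The definitions also give

$$l\text{ uncongested at iteration }k\quad\Longrightarrow\quad \mu_l^k=\mu_l^{k+1}=0\ \text{ and }\ t_l^k=t_{\pi(l)}^k. \tag{7}$$

In particular $\hat{\mathbf y}^k\in\mathcal F^{k+1}$. Since $\mathbf m\in\mathcal F^0$, every projection exists.

### 2.4. Differences with the Original Proof

The proof in [1] (Section 2.8 and Appendix) compares the iterates with the optimum, using three propositions and a lemma. It argues that, given the correct active set, the prices move towards their optimal values without passing them. It then treats the activation and the deactivation of a constraint by applying this to two modified problems.

Completing that route would take further work. Moving towards the optimum does not imply reaching it, and correcting one constraint at a time does not exclude cycles of active sets. Moreover, while the active set is wrong, prices can overshoot and eligible sensors can be missing (Section 3).

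The proof below uses no modified problem and makes no assumption on the active set. The optimum appears only in its last step.

### 2.5. Convergence to the Optimal Rate Allocation

We say that a channel $l$ *pushes* at iteration $k$ if it is congested and $t_l^k>0$. We write $\delta_k=\|\mathbf y^{k+1}-\mathbf y^k\|_\infty$.

#### Behaviour of the Prices

Let us first record what a single iteration does.

**Proposition 1** *For every iteration $k$, channel $l$ and sensor $j\in\mathcal I_l$:*

*(a) if $l$ does not push, then $q_l^k\le p_l^k$;*

*(b) if $t_l^k\ge0$, then $p_l^{k+1}\ge p_l^k$, and hence $y_j^{k+1}\le y_j^k$;*

*(c) if $t_l^k\le0$, then $y_j^{k+1}\le\hat y_j^k$;*

*(d) if no channel uses the upper default at iteration $k$, then $t_l^k\le\delta_k$;*

*(e) if $\mu_l^{k+1}>0$, then $t_l^k\ge-\delta_k$.*

**Proof** Write $t=t_l^k$, $p=p_l^k$ and $p^+=p_l^{k+1}$. Let $n$ be the first congested channel on the way from $l$ (included) to the sink. If there is none, then $t=p=p^+=q_l^k=0$ by (7), and all claims hold. Otherwise $j\in\mathcal A_n^k$, and (4), (6) and (7) give, for every $i\in\mathcal A_n^k$,

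$$y_i^k=D_i(p),\qquad \hat y_i^k=y_i^k-t,\qquad y_i^{k+1}=D_i(p^+),\qquad p^+=p_n^{k+1}\ge q_n^k .$$

By (2), every offer in this group differs from $p=p_n^k$ by an amount with the sign of $t$. Therefore $q_n^k\ge p$ if $t\ge0$ and $q_n^k\le p$ if $t\le0$. The defaults (5) satisfy the same inequalities. Since uncongested channels bid $0$, this proves (a), (b) and the case $t=0$ of (c).

For (c) with $t<0$, note that $\hat y_j^k>m_j$. If $\hat y_j^k\ge M_j$, the claim is trivial. Otherwise $j$ is eligible. The closest offer is now the largest one, so $p^+\ge U_j'(\hat y_j^k)$, and (2) gives the claim.

For (d), we may assume $t>0$. Then $q_n^k$ is the offer of some sensor $i$, and (2) gives $y_i^{k+1}\le\hat y_i^k=y_i^k-t$.

For (e), we may assume $t<0$. Since $\mu_l^{k+1}>0$, we have $n=l$ and $p^+=q_l^k>0$. Thus $p^+$ is the offer of some sensor $i$, and $y_i^{k+1}=\hat y_i^k=y_i^k-t$. ∎

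The next lemma is the core of the argument.

**Lemma 1** *If channel $l$ pushes at iteration $K$, then $t_l^k>0$ for all $k\le K$. Consequently, $p_l^0\le p_l^1\le\dots\le p_l^K$.*

**Proof** Suppose not, and let $k$ be the last iteration before $K$ with $t_l^k\le0$. Let $\mathcal T$ be the set of channels $g$ with $\mathcal I_g\subseteq\mathcal A_l^k$. It contains $l$. Every other $g\in\mathcal T$ is uncongested at iteration $k$ and has $\pi(g)\in\mathcal T$. We show by induction that, for $k<s\le K$,

$$\mu_g^s=0\quad\text{for }g\in\mathcal T\setminus\{l\},\qquad\qquad y_j^s\le\hat y_j^k\quad\text{for }j\in\mathcal A_l^k. \tag{8}$$

For $s=k+1$, the first part follows from (7). The second follows from Proposition 1(c), because $t_g^k=t_l^k\le0$ on $\mathcal T$.

Assume (8) at some $s\le K$. By (4), $t_g^s\ge t_l^s>0$ on $\mathcal T$, so

$$\hat y_j^s<y_j^s\le\hat y_j^k\qquad\text{for }j\in\mathcal A_l^k .$$

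For $g\in\mathcal T$, the set $\mathcal S_g$ is the disjoint union of a nonempty part of $\mathcal A_l^k$ and of sets $\mathcal S_h$ with $h$ congested at iteration $k$. Each of the latter satisfies $\hat{\mathbf y}^s(\mathcal S_h)\le c_h=\hat{\mathbf y}^k(\mathcal S_h)$. Summing, we get

$$\hat{\mathbf y}^s(\mathcal S_g)<\hat{\mathbf y}^k(\mathcal S_g)\le c_g .$$

Thus no channel of $\mathcal T$ is congested at iteration $s$. Now (7) and Proposition 1(b) give (8) at $s+1$, which completes the induction.

Taking $s=K$, we find that $l$ is uncongested at iteration $K$, a contradiction. The last claim of the lemma follows from Proposition 1(b). ∎

#### Optimality and Active Constraints

**Theorem 1** *Under the assumptions of Section 2.1, consider the CDM with the default (5), or any run of the published CDM in which every iteration is defined. Then $\mathbf y^k$ and $\hat{\mathbf y}^k$ converge to the solution $\mathbf y^*$ of Problem (1), and $\boldsymbol\mu^k$ converges to an optimal multiplier vector $\boldsymbol\mu^*$. In particular, constraint $l$ is active at the optimum if and only if $\hat{\mathbf y}^k(\mathcal S_l)\to c_l$. Moreover, for all large $k$,*

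$$\{l:\mu_l^*>0\}\subseteq\{l:\mu_l^k>0\}\subseteq\{l:\hat{\mathbf y}^k(\mathcal S_l)=c_l\}\subseteq\{l:\mathbf y^*(\mathcal S_l)=c_l\}. \tag{9}$$

*If every active constraint has $\mu_l^*>0$, these four sets coincide.*

**Proof** A well-defined run of the published CDM is a run that never uses (5), so it suffices to treat the method with the default.

*Step 1: the prices converge.* We use induction from the sink downwards, so let $p_{\pi(l)}^k$ converge. If $l$ pushes infinitely often, the bounded sequence $p_l^k$ is nondecreasing by Lemma 1, and it converges. Otherwise, (6) and Proposition 1(a) give, for large $k$,

$$p_{\pi(l)}^{k+1}\le p_l^{k+1}\le\max\{p_{\pi(l)}^{k+1},\,p_l^k\}.$$

Take any $a>\liminf p_l^k$. By the left inequality, $p_{\pi(l)}^k<a$ for all large $k$. By the right one, once $p_l^k<a$ at a large $k$, it stays below $a$. Hence $\limsup p_l^k\le a$, and $p_l^k$ converges.

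It follows that $\boldsymbol\mu^k$ has a nonnegative limit $\boldsymbol\mu^*$. By continuity, $\mathbf y^k$ has a limit $\mathbf y^*$ with $y_j^*=D_j([\mathbf A^T\boldsymbol\mu^*]_j)$. In particular, $\delta_k\to0$.

*Step 2: the limit is feasible.* A channel $l$ that has used the upper default never pushes again. Indeed, if it pushed at a later iteration $K$, Lemma 1 would give $p_l^K=\Lambda$. Every $h$ below $l$ would then have $p_h^K=\Lambda$ and $\mu_h^K=0$, and so $t_h^K\ge t_l^K>0$ by (4). This gives $\hat{\mathbf y}^K(\mathcal S_l)<\mathbf y^K(\mathcal S_l)=\mathbf m(\mathcal S_l)<c_l$, contrary to congestion.

Each channel therefore uses the upper default at most once. For large $k$, Proposition 1(d) now yields

$$\mathbf y^k(\mathcal S_l)\le\hat{\mathbf y}^k(\mathcal S_l)+N\delta_k\le c_l+N\delta_k .$$

Hence $\mathbf y^*(\mathcal S_l)\le c_l$ for all $l$.

*Step 3: channels that keep being charged are full.* Let $\mathcal W$ be the set of channels $l$ with $\mu_l^k>0$ for infinitely many $k$. For large $k$, every channel with $\mu_l^k>0$ belongs to $\mathcal W$. We prove that $\mathbf y^*(\mathcal S_l)=c_l$ for $l\in\mathcal W$, by induction from the leaves upwards.

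Choose a large $k$ with $\mu_l^{k+1}>0$, so that $l$ is congested at iteration $k$. Split $\mathcal S_l$ into the maximal sets $\mathcal S_h$ with $h$ below $l$ and $\mu_h^k>0$, and a remainder. Each such set has $\hat{\mathbf y}^k(\mathcal S_h)=c_h=\mathbf y^*(\mathcal S_h)$, by (3) and the induction hypothesis. On the remainder, all shifts are at least $t_l^k\ge-\delta_k$, by (4) and Proposition 1(e). Therefore

$$c_l=\hat{\mathbf y}^k(\mathcal S_l)\le\mathbf y^*(\mathcal S_l)+N\big(\delta_k+\|\mathbf y^k-\mathbf y^*\|_\infty\big).$$

Letting $k\to\infty$ along these iterations and using Step 2, we obtain $\mathbf y^*(\mathcal S_l)=c_l$.

*Step 4: conclusion.* If $\mu_l^*>0$, then $l\in\mathcal W$, so complementary slackness holds. For any feasible $\mathbf r$, the definition of $D_j$ then gives

$$\sum_jU_j(r_j)-\sum_jU_j(y_j^*)\le\sum_l\mu_l^*\big(\mathbf r(\mathcal S_l)-\mathbf y^*(\mathcal S_l)\big)=\sum_l\mu_l^*\big(\mathbf r(\mathcal S_l)-c_l\big)\le0 .$$

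Thus $\mathbf y^*$ is optimal, with multiplier vector $\boldsymbol\mu^*$. By Step 3, $\mathbf y^*\in\mathcal F^k$ for large $k$, so $\|\hat{\mathbf y}^k-\mathbf y^k\|_2\le\|\mathbf y^*-\mathbf y^k\|_2\to0$. Finally, the outer inclusions in (9) follow from $\boldsymbol\mu^k\to\boldsymbol\mu^*$ and $\hat{\mathbf y}^k\to\mathbf y^*$, and the middle one follows from (3). ∎

## 3. Numerical Examples

The following exact computations explain the form of Theorem 1. They are not used in its proof. In both, the network is a chain of two sensors, with $\mathcal S_1=\{1,2\}$ and $\mathcal S_2=\{2\}$.

**A default is needed.** Let $U_1=U_2=\log$, $\mathbf m=(2,1)$, $\mathbf M=(3,10)$ and $\mathbf c=(5,4)$. The first request is $\mathbf y^0=(3,10)$. Its projection is $\hat{\mathbf y}^0=(1,4)$, with $\boldsymbol\gamma=(2,4)$. Both channels are congested, and $\mathcal A_1^0=\{1\}$ has no eligible sensor because $\hat y_1^0<m_1$. The published iteration is therefore undefined, and the existence claim of [1] (Proposition 3) does not extend to iterations with a wrong active set. With (5), the next requests are $(2,1)$, $(2,2)$ and the optimum $(5/2,5/2)$.

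If we take $m_1=1/2$ instead, no default is used, and the successive prices of channel 1 are $0$, $1$ and the optimal value $2/5$. So the published method can overshoot.

**An active constraint may never be congested.** Let $U_1=2\log$, $U_2=\log$, $\mathbf m=(1/4,1/4)$, $\mathbf M=(4,2)$ and $\mathbf c=(3,1)$. Suppose that $\mu_2^k=0$ and $\mathbf y^k=(2x,x)$ with $1<x\le2$, as is the case for $k=0$. Then

$$\hat{\mathbf y}^k=\Big(\frac{3+x}{2},\ \frac{3-x}{2}\Big),$$

so channel 2 is uncongested and $\mu_2^{k+1}=0$. The shift is positive, and the smaller of the offers $4/(3+x)<2/(3-x)$ is selected. This replaces $x$ by $(3+x)/4$. Hence $\mathbf y^k=(1+4^{-k})\,(2,1)$ for all $k$. The second constraint is active at the optimum $(2,1)$, but channel 2 is never congested. The last inclusion in (9) can thus be strict at every iteration.

## 4. Conclusions

We have proved the convergence theorem of [1] under its original assumptions, with a default for the one case that the published iteration leaves undefined. The proof rests on three facts:

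- A channel whose shift has once been nonpositive never pushes again, so all prices converge.
- The relevant shifts are bounded by the change in the requests, so the limit is feasible and satisfies complementary slackness.
- The active constraints follow from convergence: always in the limit, and in finitely many iterations when their limiting multipliers are positive.

## References and Notes

1. Morell, A.; Vicario, J.L.; Vilajosana, X.; Vilajosana, I.; Seco-Granados, G. Optimal Rate Allocation in Cluster-Tree WSNs. *Sensors* **2011**, *11*, 3611-3639.
2. Kelly, F.; Maulloo, A.; Tan, D. Rate Control for Communication Networks: Shadow Prices, Proportional Fairness and Stability. *J. Oper. Res. Soc.* **1998**, *49*, 237-252.
3. Vidal, T.; Gribel, D.; Jaillet, P. Separable Convex Optimization with Nested Lower and Upper Constraints. *INFORMS J. Optim.* **2019**, *1*, 71-90.
4. Morell, A. *A Convex Decomposition Perspective on Dynamic Bandwidth Allocation and Applications*; Ph.D. Thesis, Universitat Autònoma de Barcelona, 2008.
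5. Morell, A.; Seco-Granados, G.; Vicario, J.L. Fair Adaptive Bandwidth and Subchannel Allocation in the WiMAX Uplink. *EURASIP J. Wirel. Commun. Netw.* **2009**, doi:10.1155/2009/918261.
6. Morell, A.; Vicario, J.L.; Seco-Granados, G. Coupled-Decompositions: Exploiting Primal-Dual Interactions in Convex Optimization Problems. *EURASIP J. Adv. Signal Process.* **2013**, *2013*, 41.
7. Wright, S.J. Constraint Identification and Algorithm Stabilization for Degenerate Nonlinear Programs. arXiv:math/0012209, 2000.
8. At price zero, the dual subproblem as written in [1] admits any $y_j\ge M_j$. We take $y_j=M_j$, in agreement with the Appendix of [1], where $y_j^k\in[m_j,M_j]$.
9. Bertsekas, D. *Nonlinear Programming*, 2nd ed.; Athena Scientific: Belmont, MA, USA, 1999.
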